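# Separate Subgradient Budgets and the Exact Worst Case of Convex–Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation inequality for Lipschitz convex–concave functions uses the $x$-subgradient at one point and the $y$-supergradient at another. We ask what can be achieved when the two are computed and counted separately. In large dimension, the best duality gap that a deterministic method can guarantee with $N_x$ and $N_y$ calls is exactly $MR_x/\sqrt{N_x+1}+MR_y/\sqrt{N_y+1}$, the same as without any coupling. More generally, the best guarantee after an arbitrary first-order history is the value of a second-order cone program, and this yields a subgame perfect method. For arbitrary dimensions, we construct a cutting-plane method whose number of calls in each block has the order of the complexity of convex minimization in that block alone. We also show that the decoupling fails for jointly convex functions and for monotone operators.

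## 1 Introduction

We study the saddle-point problem (SPP)
$$
\min_{x\in X}\ \max_{y\in Y}\ f(x,y), \tag{1}
$$
where $f$ is convex–concave and $M$-Lipschitz, and $X\subset\mathbb R^{d_x}$, $Y\subset\mathbb R^{d_y}$ are Euclidean balls of radii $R_x,R_y$. Standard deterministic methods evaluate both partial subgradients at every iterate, so the easier block pays for the harder one. The subgradient method [14] uses $O(M^2(R_x+R_y)^2/\varepsilon^2)$ subgradients of each kind. For cutting-plane methods [15], both counts grow with $d_x+d_y$. Nested schemes [5] treat a small block at its own rate, but solve an inner problem at every step. Fomin and Gasnikov [3] recently showed how to avoid accurate inner solves when the other block is strongly convex. For smooth problems, coupling is known to increase the complexity [1, 19].

Exact answers are available in nonsmooth convex minimization. Drori and Teboulle [2] used the performance estimation problem (PEP) to derive a variant of Kelley's method with the optimal error $MR/\sqrt{N+1}$. Grimmer and Wang [7] proved that it is subgame perfect in the sense of [6]: its guarantee remains optimal given the oracle answers already received. For SPPs, Krivchenko, Gasnikov and Kovalev [8] found the interpolation conditions
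$$
f_i\geqslant f_j+\langle g^x_j,x_i-x_j\rangle+\langle g^y_i,y_i-y_j\rangle .
$$
None of these inequalities needs both partial subgradients at the same point. This suggests a question that we have not seen asked: *what is the best guarantee when each block has its own budget of subgradients?*

We show that each block pays only for itself. Theorem 3.2 gives the exact optimal guarantee in large dimension, for every pair of budgets and after every first-order history. Theorem 4.3 covers all dimensions: accuracy $\varepsilon$ is reached with
$$
O\Big(1+d_x\log\Big(1+\frac{M^2R_x^2}{d_x\varepsilon^2}\Big)\Big)
\quad\text{and}\quad
O\Big(1+d_y\log\Big(1+\frac{M^2R_y^2}{d_y\varepsilon^2}\Big)\Big)
$$
calls to the respective oracles. Theorem 3.5 shows that the convex–concave structure is essential, since minimizing in both blocks can require arbitrarily many times more $x$-subgradients. The same holds for monotone variational inequalities. Shugart and Altschuler [18] earlier separated min-max problems from variational inequalities, by a constant factor, in the quadratic setting.

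## 2 Preliminaries

All norms are Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$. The balls $X,Y$ are centered at the origin, and $M,R_x,R_y>0$. We write $\partial_xf$ for the subdifferential in $x$ and $\partial_yf$ for the superdifferential in $y$. Accuracy is measured by
$$
\operatorname{Gap}_f(\hat x,\hat y)=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y).
$$

**Definition 2.1.** The class $\mathcal S^{Lip}_M$ consists of the functions $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$ that are convex in $x$, concave in $y$, and $M$-Lipschitz in each variable.

Different Lipschitz constants in the two blocks reduce to this case by rescaling one variable.

**Definition 2.2.** A function $f$ *interpolates* a finite sequence $A_I=\{(x_i,y_i,g^x_i,g^y_i,f_i)\}_{i\in I}$ if $f(x_i,y_i)=f_i$, $g^x_i\in\partial_xf(x_i,y_i)$ and $g^y_i\in\partial_yf(x_i,y_i)$ for all $i$. We call $A_I$ a *history* if its points lie in $X\times Y$ and some $f\in\mathcal S^{Lip}_M$ interpolates it.

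Each element of $A_I$ defines a lower cut and an upper cut,
$$
\ell_j(x)=f_j+\langle g^x_j,x-x_j\rangle,\qquad u_i(y)=f_i+\langle g^y_i,y-y_i\rangle .
$$
Every interpolating function satisfies
$$
\ell_j(x)\leqslant f(x,y_j),\qquad f(x_i,y)\leqslant u_i(y). \tag{2}
$$
We set $\ell=\max_j\ell_j$ and $u=\min_iu_i$, with $\ell=-\infty$ and $u=+\infty$ if $I$ is empty. These are the models used in the saddle-point level method of Lemaréchal, Nemirovskii and Nesterov [10].

**Theorem 2.3** ([8, Theorem 3.2 and its proof]). *A nonempty finite sequence $A_I$ is interpolated by a function in $\mathcal S^{Lip}_M$ if and only if*
$$
\ell_j(x_i)\leqslant u_i(y_j),\qquad \|g^x_i\|\leqslant M,\qquad \|g^y_i\|\leqslant M\qquad \forall i,j\in I. \tag{3}
$$
*In that case one such function is*
$$
F(x,y)=\max_{z\in\operatorname{conv}\{g^x_j\}}\ \min_{i\in I}\ \big[f_i+\langle z,x-x_i\rangle+\langle g^y_i,y-y_i\rangle\big]. \tag{4}
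$$

**Definition 2.4.** An *$x$-call* at $(x,y)$ returns $f(x,y)$ and an element of $\partial_xf(x,y)$. A *$y$-call* returns $f(x,y)$ and an element of $\partial_yf(x,y)$. A *method with budgets* $(N_x,N_y)$ is a deterministic procedure that makes at most $N_x$ $x$-calls and $N_y$ $y$-calls, and then outputs $(\hat x,\hat y)\in X\times Y$. It chooses the order of the calls and their points adaptively. The points may lie anywhere in $\mathbb R^{d_x}\times\mathbb R^{d_y}$.

**Definition 2.5.** The *optimal guarantee* after a history $A_I$ is
$$
\mathcal E(A_I;N_x,N_y)=\inf\ \sup\ \operatorname{Gap}_f(\hat x,\hat y).
$$
The infimum is over methods with budgets $(N_x,N_y)$ that are given $A_I$. The supremum is over all $f\in\mathcal S^{Lip}_M$ interpolating $A_I$ and all valid oracle answers.

## 3 Exact worst-case performance

### 3.1 Convex–concave functions

When two players make the same number of moves, the duality gap of their averages is at most the sum of their average regrets [4, 14]. We first extend this bound, without loss, to $p$ moves of one player and $q$ moves of the other. The averaging resembles that of gradient sliding [9], but here it is applied to both players.

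Let $\pi_{kl}$ be the length of $\big[\frac{k-1}p,\frac kp\big]\cap\big[\frac{l-1}q,\frac lq\big]$. For points $x^1,\dots,x^p$ and $y^1,\dots,y^q$, define
$$
\bar y^k=p\sum_l\pi_{kl}y^l,\qquad \bar x^l=q\sum_k\pi_{kl}x^k,\qquad
\bar x=\frac1p\sum_kx^k,\qquad \bar y=\frac1q\sum_ly^l .
$$
Thus $\bar y^k$ is the time average of the second player's position during the $k$-th move of the first.

**Lemma 3.1.** *Let $f$ be convex–concave, $g^k\in\partial_xf(x^k,\bar y^k)$ and $h^l\in\partial_yf(\bar x^l,y^l)$. Then for all $x,y$,*
$$
f(\bar x,y)-f(x,\bar y)\leqslant\frac1p\sum_{k=1}^p\langle g^k,x^k-x\rangle+\frac1q\sum_{l=1}^q\langle h^l,y-y^l\rangle .
$$

*Proof.* The rows of $\pi$ sum to $1/p$ and its columns sum to $1/q$. Hence $\bar x=\frac1q\sum_l\bar x^l$ and $\bar y=\frac1p\sum_k\bar y^k$, and
$$
\begin{aligned}
f(\bar x,y)&\leqslant\frac1q\sum_lf(\bar x^l,y)\leqslant\frac1q\sum_l\big[f(\bar x^l,y^l)+\langle h^l,y-y^l\rangle\big],\\
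f(x,\bar y)&\geqslant\frac1p\sum_kf(x,\bar y^k)\geqslant\frac1p\sum_k\big[f(x^k,\bar y^k)+\langle g^k,x-x^k\rangle\big].
\end{aligned}
$$
Convexity in $x$ and concavity in $y$ also give
$$
\frac1q\sum_lf(\bar x^l,y^l)\leqslant\sum_{k,l}\pi_{kl}f(x^k,y^l)\leqslant\frac1p\sum_kf(x^k,\bar y^k).
$$
Subtracting the second estimate from the first proves the claim. ∎

From now on, $p=N_x+1$ and $q=N_y+1$. Define
$$
\begin{aligned}
\Theta(A_I;N_x,N_y)=\max_{x,y,\zeta,\xi}\ &\min\{u(y)-\ell(x),\ M(\zeta+\xi)\}\\
\text{subject to}\quad&\|x\|^2+p\zeta^2\leqslant R_x^2,\qquad \|y\|^2+q\xi^2\leqslant R_y^2 ,
\end{aligned} \tag{5}
$$
where $\zeta,\xi\in\mathbb R$. This is a second-order cone program. Without the $y$-block, it is the subproblem of the method in [2].

**Theorem 3.2.** *For every history $A_I$ and all integers $N_x,N_y\geqslant0$,*
$$
\mathcal E(A_I;N_x,N_y)\leqslant\Theta(A_I;N_x,N_y).
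$$
*Equality holds if $\min(d_x,d_y)\geqslant2(|I|+N_x+N_y+1)$.*

*Proof. Upper bound.* The objective of (5) is the minimum of
$$
\sum_{i,j}\lambda_{ij}\big(u_i(y)-\ell_j(x)\big)+\theta M(\zeta+\xi) \tag{6}
$$
over $\lambda_{ij},\theta\geqslant0$ with $\sum\lambda_{ij}+\theta=1$. Write the first sum in (6) as $\kappa+\langle w_y,y\rangle-\langle w_x,x\rangle$. By the minimax theorem, there are weights for which the maximum of (6) over the feasible set equals $\Theta$. Maximizing over the two ellipsoids gives
$$
\Theta=\kappa+R_xD_x+R_yD_y,\qquad
D_x=\sqrt{\|w_x\|^2+\frac{\theta^2M^2}p},\qquad
D_y=\sqrt{\|w_y\|^2+\frac{\theta^2M^2}q}. \tag{7}
$$

Suppose first that $\theta>0$. Set $\eta_x=R_x/D_x$ and $\eta_y=R_y/D_y$, and run
$$
\begin{aligned}
x^1&=-\eta_xw_x,& x^{k+1}&=\Pi_X\Big(x^k-\frac{\eta_x\theta}p\,g^k\Big),& g^k&\in\partial_xf(x^k,\bar y^k),\\
y^1&=\eta_yw_y,& y^{l+1}&=\Pi_Y\Big(y^l+\frac{\eta_y\theta}q\,h^l\Big),& h^l&\in\partial_yf(\bar x^l,y^l).
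\end{aligned} \tag{$\mathcal A$}
$$
Schedule the call for $g^k$ at time $k/p$ and the call for $h^l$ at time $l/q$. If $\pi_{kl}>0$, then $(l-1)/q<k/p$ and $(k-1)/p<l/q$. Hence each call depends only on strictly earlier calls.

The vectors $g^p$ and $h^q$ are needed only in the analysis and are never requested. The method therefore has budgets $(N_x,N_y)$. Its output is
$$
\hat x=\theta\bar x+\sum_{i,j}\lambda_{ij}x_i\in X,\qquad
\hat y=\theta\bar y+\sum_{i,j}\lambda_{ij}y_j\in Y. \tag{8}
$$

For $x\in X$, nonexpansiveness of the projection gives
$$
\frac\theta p\langle g^k,x^k-x\rangle\leqslant\frac{\|x^k-x\|^2-\|x^{k+1}-x\|^2}{2\eta_x}+\frac{\eta_x\theta^2M^2}{2p^2}.
$$
Sum over $k\leqslant p$ and substitute $x^1=-\eta_xw_x$ to obtain
$$
\frac\theta p\sum_k\langle g^k,x^k-x\rangle-\langle w_x,x\rangle
\leqslant\frac{\|x\|^2}{2\eta_x}+\frac{\eta_xD_x^2}2\leqslant R_xD_x .
$$
In the same way, $\frac\theta q\sum_l\langle h^l,y-y^l\rangle+\langle w_y,y\rangle\leqslant R_yD_y$ for $y\in Y$. Jensen's inequality, (2) and Lemma 3.1 now yield
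$$
\begin{aligned}
f(\hat x,y)-f(x,\hat y)
&\leqslant\theta\big[f(\bar x,y)-f(x,\bar y)\big]+\kappa+\langle w_y,y\rangle-\langle w_x,x\rangle\\
&\leqslant\kappa+R_xD_x+R_yD_y=\Theta .
\end{aligned}
$$
If $\theta=0$, the method outputs (8) without making any calls, and the same bound follows from the Cauchy–Schwarz inequality.

*Lower bound.* A saddle point $(x,y)$ on $X\times Y$ of any interpolating function satisfies $\ell_j(x)\leqslant f(x,y_j)\leqslant f(x_i,y)\leqslant u_i(y)$. Hence $\Theta\geqslant0$.

Let $E_x=\operatorname{span}\{x_i,g^x_i\}_{i\in I}$ and $E_y=\operatorname{span}\{y_i,g^y_i\}_{i\in I}$, and let $(x',y',\zeta,\xi)$ solve (5). Projection onto these subspaces does not change $\ell$ or $u$, so we may assume $x'\in E_x$ and $y'\in E_y$. Taking absolute values and then shrinking, we may also assume that $\zeta,\xi\geqslant0$ and $M(\zeta+\xi)=\Theta$. Choose $a\in\mathbb R$ with
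$$
\ell(x')\leqslant a,\qquad a+\Theta\leqslant u(y'). \tag{9}
$$

For convex functions, one can extend a history to a hard instance by taking a pointwise maximum [7]. That operation destroys concavity in $y$, so we interpolate in an auxiliary space instead. Regard $A_I$ as a sequence in $(E_x\times\mathbb R)\times(E_y\times\mathbb R)$, with all new coordinates equal to zero. Append one element:
$$
x_*=(x',-\zeta),\qquad y_*=(y',\xi),\qquad g^x_*=(0,M),\qquad g^y_*=(0,M),\qquad f_*=a+M\xi .
$$
Its cuts are
$$
\ell_*(x,s)=a+\Theta+Ms,\qquad u_*(y,t)=a+Mt. \tag{10}
$$
The new inequalities in (3) read $a+\Theta\leqslant u_i(y')$ and $\ell_j(x')\leqslant a$, and they hold by (9). Let $F$ be the interpolant (4) of the extended sequence. All prescribed subgradients have a nonnegative last coordinate, so (4) shows that $F$ is nondecreasing in $s$ and in $t$.

For orthonormal vectors $e_1,\dots,e_p\perp E_x$ and $e'_1,\dots,e'_q\perp E_y$, put
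$$
s(x)=\max_k\langle e_k,x\rangle,\qquad t(y)=\min_l\langle e'_l,y\rangle,\qquad
f(x,y)=F\big((\Pi_{E_x}x,s(x)),(\Pi_{E_y}y,t(y))\big).
$$
Monotonicity of $F$ makes $f$ convex–concave. Both inner maps are $1$-Lipschitz, so $f\in\mathcal S^{Lip}_M$. If $(v,\beta)$ is a subgradient of $F$ in its first argument, then $\beta\geqslant0$, and
$$
v+\beta e_k\in\partial_xf(x,y)\quad\text{whenever }\langle e_k,x\rangle=s(x). \tag{11}
$$
The corresponding rule holds in $y$. Since $s(x_i)=t(y_i)=0$, these rules show that $f$ interpolates $A_I$.

Fix a method. We choose the vectors during its run, as in the classical resisting oracle [16]. At the $k$-th $x$-call, choose $e_k$ orthogonal to $E_x$, to $e_1,\dots,e_{k-1}$, and to the $x$-components of all calls of either kind so far, including the current one. After the method stops, choose the remaining vectors in the same way and also orthogonal to $\hat x$. Treat the $e'_l$ symmetrically. The assumption on the dimensions leaves room for all these choices.

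At any call, vectors not yet chosen contribute zero to $s$ and $t$, so the function value is determined. At the $k$-th $x$-call we have $\langle e_k,x\rangle=0$, so $s(x)$ is attained at an index at most $k$. Rule (11) then supplies a subgradient that uses only chosen vectors. The same is true of $y$-calls. All answers are therefore valid for the final function $f$.

The vectors $e_p$ and $e'_q$ are chosen after the output, so $s(\hat x)\geqslant0\geqslant t(\hat y)$. By the constraints of (5),
$$
\tilde x=x'-\zeta\sum_ke_k\in X,\qquad \tilde y=y'+\xi\sum_le'_l\in Y.
$$
The inner maps send $\tilde x$ to $x_*$ and $\tilde y$ to $y_*$. By (2) and (10), $f(\hat x,\tilde y)\geqslant a+\Theta$ and $f(\tilde x,\hat y)\leqslant a$. Thus $\operatorname{Gap}_f(\hat x,\hat y)\geqslant\Theta$. ∎

**Corollary 3.3.** *If $\min(d_x,d_y)\geqslant2(N_x+N_y+1)$, then*
$$
\mathcal E(\varnothing;N_x,N_y)=\frac{MR_x}{\sqrt{N_x+1}}+\frac{MR_y}{\sqrt{N_y+1}}.
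$$
*The method $(\mathcal A)$ with $\theta=1$ and $w_x=w_y=0$ guarantees this gap in every dimension, without using function values.*

*Proof.* For $I=\varnothing$ the only possible weight is $\theta=1$. Apply (7). ∎

Next consider the usual oracle, where a *joint call* consists of an $x$-call and a $y$-call at the same point. For $p=q$, the method $(\mathcal A)$ makes only joint calls. Hence, in large dimension, $\Theta(A_I;N,N)$ is also the optimal guarantee with $N$ joint calls. A single method attains it at every stage of its run.

**Corollary 3.4** (Subgame perfect method). *While $N\geqslant1$ joint calls remain, solve (5) with $N_x=N_y=N$, call the oracle at a maximizer $(x,y)$, and append the answer to the history. When no calls remain, output (8). Then $\Theta$ never increases, and the final gap is at most its last value.*

*Proof.* Let $A'$ be the history after one such call. Padding all vectors with zeros preserves (3) and the value of (5), so we may assume that the dimensions are large.

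If $\theta>0$, the maximizer of (6) is unique and its $(x,y)$-part is $(x^1,y^1)$. Every solution of (5) maximizes (6), so the call just made is the first call of $(\mathcal A)$. The rest of $(\mathcal A)$ has budgets $(N-1,N-1)$ and guarantees $\Theta(A_I;N,N)$ on every function interpolating $A'$. If $\theta=0$, the output (8) has that guarantee without further calls.

In both cases, the lower bound of Theorem 3.2 gives $\Theta(A';N-1,N-1)\leqslant\Theta(A_I;N,N)$. The claim about the output is the upper bound with zero budgets. ∎

### 3.2 Jointly convex functions

One might expect minimization in both blocks to be at least as easy as (1). With separate budgets it is harder. Let $\varphi$ be jointly convex and $M$-Lipschitz in each block. At each point, the two oracles return the value of $\varphi$ and the respective components of one fixed subgradient.

**Theorem 3.5.** *Let $N_x\geqslant1$ and $\min(d_x,d_y)\geqslant2(N_x+N_y+1)$. For every method with budgets $(N_x,N_y)$, there is such a function $\varphi$ for which the output $\hat z$ satisfies*
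$$
\varphi(\hat z)-\min_{X\times Y}\varphi\ \geqslant\ \sup_{z\in X\times Y,\ G\in\partial\varphi(z)}\langle G,\hat z-z\rangle\ \geqslant\ M\min\Big\{R_x,\frac{R_y}{\sqrt{N_x}}\Big\}.
$$

*Proof.* The first inequality follows from convexity. For the second, let $T=N_x+N_y+1$ and
$$
\varphi(x,y)=M\max_{1\leqslant j\leqslant T}\big[b_j\langle e,x\rangle+\langle v_j,y\rangle\big],
$$
where $e$ is a unit vector, the $v_j$ are orthonormal, and $b_j\in\{0,1\}$. Both oracles use the gradient of the active piece with the least index.

At the $k$-th call of either kind, choose $v_k$ orthogonal to the earlier $v_j$ and to the $y$-components of the first $k$ calls. At the end, choose $e$ and the remaining $v_j$ orthogonal to the corresponding components of all calls and of $\hat z$.

At the $k$-th call, the value of $\varphi$ and the least active index $j\leqslant k$ then depend only on $v_1,\dots,v_k$. A $y$-call returns $Mv_j$. An $x$-call returns $0$, and we set $b_j=0$. All coefficients not set in this way are set to $1$ at the end. Thus at most $N_x$ of them vanish, and $b_T=1$.

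Let $r=\min\{R_x,R_y/\sqrt{N_x}\}$ and
$$
z=\Big(-re,\ -r\sum_{j:\,b_j=0}v_j\Big)\in X\times Y.
$$
Every piece of $\varphi$ equals $-Mr$ at $z$, so $G=M(e,v_T)\in\partial\varphi(z)$. Finally, $\langle G,\hat z-z\rangle=Mr$. ∎

The middle expression is the weak gap of the monotone operator $\partial\varphi$. For the operator of an SPP, the weak gap is at most the duality gap.

Let $\varepsilon<MR_x$. In large dimension, deterministic methods for convex minimization or monotone variational inequalities need $N_x\geqslant(MR_y/\varepsilon)^2$, whatever $N_y$ is. For (1), Corollary 3.3 gives accuracy $\varepsilon$ with $N_x\leqslant(2MR_x/\varepsilon)^2$ and $N_y\leqslant(2MR_y/\varepsilon)^2$. The two $x$-budgets differ by a factor of at least $R_y^2/(4R_x^2)$.

## 4 Construction of a cutting-plane method for arbitrary dimensions

Fix $\varepsilon>0$. Put $\delta=\varepsilon/3$, $\sigma=\delta/(4M)$ and
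$$
K_x=1+d_x\log\Big(1+\frac{R_x^2}{d_x\sigma^2}\Big),\qquad
K_y=1+d_y\log\Big(1+\frac{R_y^2}{d_y\sigma^2}\Big).
$$
When $\varepsilon$ is below a fixed fraction of $MR_x$, the quantity $K_x$ has the order of the classical lower bound for minimizing an $M$-Lipschitz convex function over $X$ [16]. It behaves as $(MR_x/\varepsilon)^2$ in large dimension and as $d_x\log(1/\varepsilon)$ in fixed dimension. Our goal is to solve (1) with $O(K_x)$ $x$-calls and $O(K_y)$ $y$-calls. Only oracle calls are counted.

We first need a measure of progress that works in both regimes. For a closed convex subset $C$ of the ball of radius $R$ about the origin in $\mathbb R^d$, let
$$
\Psi(C)=\int\exp\Big(-\frac{\operatorname{dist}(w,C)^2}{2\sigma^2}\Big)\,d\gamma(w),\qquad \Psi(\varnothing)=0,
$$
where $\gamma$ is the centered Gaussian measure with covariance $R^2/d$ times the identity. This is a Gaussian-weighted form of the Wills functional [13]. Potentials that measure a neighborhood of the localization set are also used in contextual search [11]. The following lemma is proved in the Appendix.

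**Lemma 4.1.** *The function $\Psi$ is monotone under inclusion and has the following properties.*

1. *If $C\neq\varnothing$, then $\big(1+\frac{R^2}{d\sigma^2}\big)^{-d}\leqslant\Psi(C)\leqslant1$.*
2. *If $\{(v,c):v\in C(c)\}$ is convex, then $c\mapsto\Psi(C(c))$ is log-concave.*
3. *Every nonempty $C$ has a point $z(C)\in C$ such that, for every $g$ with $\|g\|\leqslant M$,*
$$
\Psi\big(\{v\in C:\langle g,v-z(C)\rangle\leqslant-\delta\}\big)\leqslant\tfrac45\Psi(C).
$$

The method compares function values with a trial level $c$, and each comparison gives progress in one of the two blocks. Bisection on $c$ with restarts would cost an extra logarithmic factor in low dimension. The next lemma avoids this by turning progress at one level into progress on an integral over all levels.

**Lemma 4.2.** *Let $0\leqslant\tilde h\leqslant h$ be log-concave functions on $\mathbb R$ with $0<\int h<\infty$, and let $c$ be the median of $h$. If $\tilde h(c)\leqslant h(c)/12$, then $\int\tilde h\leqslant\frac34\int h$.*

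*Proof.* Normalize so that $\int h=1$. By log-concavity, $\tilde h\leqslant\tilde h(c)$ on at least one side of $c$. By symmetry, assume that it is the right side.

For $t\geqslant c$ and $s\geqslant0$, log-concavity gives $h(c)h(t+s)\leqslant h(t)h(c+s)$. Integrating in $s$, we get $h(t)\geqslant2h(c)\int_t^\infty h$. The set of $t\geqslant c$ with $\int_t^\infty h\geqslant\frac18$ has $h$-mass $\frac38$. On this set $h\geqslant h(c)/4\geqslant3\tilde h$. Hence $\int(h-\tilde h)\geqslant\frac23\cdot\frac38=\frac14$. ∎

We now describe the method. Exchanging the players and the sign of $f$ if necessary, assume $K_x\leqslant K_y$. Let $\ell$ be the maximum of the lower cuts from all $x$-calls so far, and let $u$ be the minimum of the upper cuts from all $y$-calls. Define
$$
\begin{gathered}
\Delta=\max_Yu-\min_X\ell,\\
C_x(c)=\{x\in X:\ell(x)\leqslant c-\delta\},\qquad C_y(c)=\{y\in Y:u(y)\geqslant c+\delta\},\\
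h(c)=\Psi_x(C_x(c))\,\Psi_y(C_y(c))^{K_x/K_y},
\end{gathered}
$$
where $\Psi_x,\Psi_y$ are the potentials of the two balls. These objects are updated after every call.

**Initialization.** Make a $y$-call at $(0,0)$, and let $f^+$ denote the largest value seen so far. While $C_y(f^+)\neq\varnothing$, make a $y$-call at $(0,z(C_y(f^+)))$. Then make one $x$-call at a point where the value $f^+$ was observed.

**Phase.** If $\Delta\leqslant\varepsilon$, go to the output. Otherwise fix $c$ at the median of $h$. Repeat the following step until $h(c)$ is at most $1/12$ of its value at the start of the phase, and then begin a new phase.

> Make a $y$-call at $(x,y)=(z(C_x(c)),z(C_y(c)))$. If $f(x,y)>c$, also make an $x$-call at this point.

**Output.** As in [10], use the minimax theorem to choose probability vectors $\alpha,\beta$ with $\max_Y\sum_i\alpha_iu_i=\max_Yu$ and $\min_X\sum_j\beta_j\ell_j=\min_X\ell$. Return $\hat x=\sum_i\alpha_ix_i$ and $\hat y=\sum_j\beta_jy_j$. Here $i$ runs over the $y$-calls and $j$ over the $x$-calls.

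**Theorem 4.3.** *For all $d_x,d_y\geqslant1$, $\varepsilon>0$ and $f\in\mathcal S^{Lip}_M$, the method returns a point of $X\times Y$ with gap at most $\varepsilon$. It makes at most $260K_x$ $x$-calls and at most $260K_y$ $y$-calls.*

*Proof.* All calls are made in $X\times Y$. By (2) and Jensen's inequality, the output has gap at most $\Delta\leqslant\varepsilon$. It remains to count the calls.

During the initialization, suppose that a call at the center $z$ returns $g^y$. The new set $C_y(f^+)$ lies in the old one, and its points satisfy $\langle g^y,y-z\rangle\geqslant\delta$. By Lemma 4.1, its potential is at most $4/5$ of the old potential. A nonempty set has potential at least $e^{-K_y}$, so the initialization makes at most $2+K_y/\log\frac54\leqslant7K_y$ $y$-calls. At its end, $\max_Yu<f^++\delta$ and $\min_X\ell\geqslant f^+-MR_x$. Hence
$$
\Delta\leqslant MR_x+\delta. \tag{12}
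$$

Consider a step of a phase. Since $h(c)>0$, both centers are defined. If $f(x,y)\leqslant c$, every point $v$ of the new set $C_y(c)$ satisfies $\langle g^y,v-y\rangle\geqslant\delta$. Then $h(c)$ is multiplied by at most $(4/5)^{K_x/K_y}$. If $f(x,y)>c$, every point $v$ of the new set $C_x(c)$ satisfies $\langle g^x,v-x\rangle\leqslant-\delta$. Then $h(c)$ is multiplied by at most $4/5$.

Since $(4/5)^{12}<1/12$, a phase has at most $\lceil12K_y/K_x\rceil$ steps of the first kind and at most $12$ of the second. It therefore makes at most $12$ $x$-calls and $25K_y/K_x$ $y$-calls.

Finally, we count the phases. By Lemma 4.1, $h$ is log-concave and never increases when a cut is added. It is positive exactly on $[\min_X\ell+\delta,\ \max_Yu-\delta]$, and $e^{-2K_x}\leqslant h\leqslant1$ there. By (12), $\int h\leqslant MR_x$ after the initialization. By Lemma 4.2, each phase multiplies $\int h$ by at most $3/4$. While $\Delta>\varepsilon=3\delta$, we have $\int h\geqslant\delta e^{-2K_x}$. If $P$ phases are executed, it follows that
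$$
\Big(\frac43\Big)^{P-1}\leqslant\frac{MR_x}\delta\,e^{2K_x}\leqslant e^{5K_x/2},
$$
where we used $e^{K_x}\geqslant1+R_x^2/\sigma^2$. Thus $P\leqslant10K_x$. In total there are at most $1+120K_x$ $x$-calls and $257K_y$ $y$-calls. ∎

For example, a small $x$-block and a $y$-block of any dimension can be handled together with $O(d_x\log(2+MR_x/\varepsilon))$ $x$-calls and $O(1+M^2R_y^2/\varepsilon^2)$ $y$-calls. The second count contains neither $d_x$ nor a logarithm.

## 5 Conclusion

For Lipschitz convex–concave functions, a method can spend on each block only what convex minimization in that block requires. In large dimension this is exact, and the optimal guarantee after any history is the value of (5). In other dimensions it holds up to an absolute constant.

In low dimension, the total number of calls in Theorem 4.3 is optimal in order, by the lower bounds for minimization. We do not claim that each count is separately optimal there, because function values from one oracle can substitute for subgradients from the other. We also leave open the exact guarantee after a history in which some points carry only one partial subgradient.

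## Appendix: Proof of Lemma 4.1

We use two classical facts. Prékopa's theorem [17] states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Grünbaum's inequality for log-concave probability densities [12] states that every closed half-space containing the mean has probability at least $1/e$.

Monotonicity of $\Psi$ and the bound $\Psi\leqslant1$ are immediate.

*Property 1.* Let $v\in C$ and $\omega=R^2/(d\sigma^2)$. A Gaussian integral gives
$$
\Psi(C)\geqslant\Psi(\{v\})=(1+\omega)^{-d/2}\exp\Big(-\frac{\|v\|^2}{2\sigma^2(1+\omega)}\Big).
$$
Since $\|v\|^2\leqslant d\sigma^2\omega$ and $\omega/(1+\omega)\leqslant\log(1+\omega)$, this is at least $(1+\omega)^{-d}$.

*Property 2.* The function $(w,c)\mapsto\operatorname{dist}(w,C(c))^2$ is a partial infimum of a jointly convex function, so it is convex. The Gaussian density is log-concave, and Prékopa's theorem applies.

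*Property 3.* If $g=0$, the set in question is empty. Otherwise put $n=g/\|g\|$ and rescale lengths so that $\sigma=1$. Define
$$
V(w)=\tfrac12\operatorname{dist}(w,C)^2,\qquad d\nu=\frac{e^{-V}d\gamma}{\Psi(C)},\qquad z=z(C)=\mathbb E_\nu\,\Pi_C(w)\in C .
$$
Because $\delta=4M\sigma$, it suffices to bound the potential of $C'=\{v\in C:\langle n,v-z\rangle\leqslant-4\}$.

The function $V$ is convex, and its gradient $w-\Pi_C(w)$ is $1$-Lipschitz. With $D(w)=\langle n,w-\Pi_C(w)\rangle$, we therefore have
$$
V(w-sn)\leqslant V(w)-sD(w)+s^2/2\qquad\forall s\in\mathbb R .
$$
The function $G(s)=\int e^{-V(w-sn)}d\gamma(w)$ is log-concave by Prékopa's theorem, and $G'(0)/G(0)=\mathbb E_\nu D$. Consequently,
$$
\mathbb E_\nu e^{sD}\leqslant e^{s^2/2}\,\frac{G(s)}{G(0)}\leqslant e^{s^2/2+s\,\mathbb E_\nu D}.
$$
Markov's inequality with $s=2$ gives $\nu(D-\mathbb E_\nu D\geqslant2)\leqslant e^{-2}$.

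The measure $\nu$ has a log-concave density, so $\langle n,w-\mathbb E_\nu w\rangle\geqslant0$ with probability at least $e^{-1}$. Since
$$
\langle n,\Pi_C(w)-z\rangle=\langle n,w-\mathbb E_\nu w\rangle-\big(D(w)-\mathbb E_\nu D\big),
$$
the left side is at least $-2$ on a set $B$ with $\nu(B)\geqslant e^{-1}-e^{-2}$.

For $w\in B$ and $v\in C'$ we have $\|\Pi_C(w)-v\|\geqslant2$. The projection inequality then gives
$$
\|w-v\|^2\geqslant\|w-\Pi_C(w)\|^2+\|\Pi_C(w)-v\|^2\geqslant\operatorname{dist}(w,C)^2+4 .
$$
Thus replacing $C$ by $C'$ multiplies the integrand of $\Psi$ by at most $e^{-2}$ on $B$, and does not increase it elsewhere. Therefore
$$
\frac{\Psi(C')}{\Psi(C)}\leqslant1-(e^{-1}-e^{-2})(1-e^{-2})<\frac45 .\qquad∎
$$
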